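# CAVALIERI VOLUME ESTIMATION FROM PERTURBED SECTIONS WITH UNRECORDED POSITIONS: MINIMAX RATES AND EFFICIENCY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When Cavalieri sections of nominal spacing $t$ are displaced by independent bounded errors, the mean squared error of the usual volume estimator is inflated to order $t^3$. Newton–Cotes and kernel weights remove this inflation, but they require the true section positions. We determine what can be achieved from the ordered section areas alone, for area functions on the line that are Lipschitz and piecewise Hölder of order $\beta$.

Suppose that $\beta>3/2$ and that the error law has mass at least of order $u^\alpha$ within distance $u$ of its left endpoint, where $0<\alpha<2$. We construct one nonlinear estimator, knowing neither the law nor $\alpha$, whose mean squared error is at most $t^{\min\{4,2\beta,\gamma\}}$ up to logarithmic factors, where $\gamma=(2\beta+1)(1+\alpha)/(1+\alpha\beta)>3$. For symmetric beta errors, including uniform errors, no estimator has a better exponent, even if it knows the law.

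For $\beta>5/2$ and any known error law in the model, we also show that the minimax risk is $(\Gamma/I+o(1))t^3$, where $I$ is the Fisher information of the law and $\Gamma$ depends only on the function class. In that setting, the order $t^3$ is unavoidable exactly when $I$ is finite.

Keywords: Cavalieri volume estimation, Fisher information, irregular errors, minimax rates, perturbed systematic sampling, variance inflation.

## INTRODUCTION

The volume of a bounded solid is the integral

$$V(f)=\int_{\mathbb R}f(x)\,dx,\tag{1}$$

where $f(x)$ is the area of its section at height $x$. Given sections at heights $X_k$ with mean spacing $t$, the generalized Cavalieri estimator is

$$\hat V_C=t\sum_{k\in\mathbb Z}f(X_k).\tag{2}$$

For equidistant sections and a continuous, piecewise smooth $f$, its variance is $O(t^4)$ (Kiêu *et al.*, 1999). If the cuts miss their intended positions by independent errors proportional to $t$, the estimator remains unbiased, but the variance has order $t^3$ (Baddeley *et al.*, 2006; Ziegel *et al.*, 2010).

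The known remedies replace the factor $t$ in Eq. (2) by weights. Kiderlen and Dorph-Petersen (2017) and Stehr and Kiderlen (2020) use Newton–Cotes weights. Soto (2025) uses kernel weights, which restore the equidistant rate for fractional smoothness and in several dimensions. All these weights are computed from the positions $X_k$. This leaves a basic question: must the positions be measured, or can the inflation be removed using only the areas?

We answer this question for independent bounded errors in one dimension and Lipschitz functions that are piecewise Hölder of order $\beta$. The answer depends on the regularity of the error law. For $\beta>5/2$ and a known law, Theorem 5.1 gives the exact minimax constant at order $t^3$. It is inversely proportional to the Fisher information, so the inflation can be reduced in order if and only if that information is infinite.

Our main result, Theorem 4.4, says how large the reduction is for laws with a sharp endpoint. Let $\beta>3/2$, and suppose that the law has mass at least $cu^\alpha$ within distance $u$ of its left endpoint, with $0<\alpha<2$. Nothing else is assumed about its shape. We attain the mean squared error

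$$t^{\min\{4,\;2\beta,\;\gamma(\alpha)\}},\qquad 
\gamma(\alpha)=\frac{(2\beta+1)(1+\alpha)}{1+\alpha\beta}=3+\frac{(\beta-1)(2-\alpha)}{1+\alpha\beta},\tag{3}$$

up to logarithms, and the exponent is optimal for symmetric beta laws. With recorded positions the optimal rate is $t^{\min\{4,2\beta\}}$. For uniform errors, which are the errors simulated by Soto (2025), we have $\gamma=4-2/(\beta+1)$. For ellipsoids, the areas alone therefore give the order $t^{4-\varepsilon}$ for any $\varepsilon>0$.

Statistically, this is a regression model with errors of the type introduced by Berkson (1950). Singular error densities are known to allow fast estimation of a location parameter (Ibragimov and Has'minskii, 1981) and of a regression function (Hall and Van Keilegom, 2009; Jirak *et al.*, 2014). Integrals are more delicate, because the bias of a fitted curve does not average out.

The closest work we know is that of Korostelev and Tsybakov (1993) on areas of sets and of Reiß and Selk (2017) on linear functionals in boundary models. They correct the bias of a fitted boundary when the density has a jump, which corresponds to $\alpha=1$. We borrow their plan of a preliminary fit followed by a correction. Here, however, $\alpha$ is arbitrary, the unknown law need not have an expansion at its endpoint, and the noise is multiplied by the unknown slope of $f$. Our correction compares rising and falling parts of $f$ through ratios of empirical Laplace transforms, in which the error law cancels. Cancelling an unknown law in a ratio of transforms is familiar from deconvolution (Neumann, 1997).

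## PRELIMINARIES AND BASIC NOTATION

Fix $0<\lambda<1$. As in Example 2 of Soto (2025), the positions are

$$X_k=t(k+U+E_k),\qquad k\in\mathbb Z.$$

Here $U$ is uniform on $[0,1)$, and the $E_k$ are independent of $U$ and of each other, with a common law $P$ on $[-\lambda/2,\lambda/2]$. We observe only

$$Y_k=f(X_k),\qquad k\in\mathbb Z.$$

An estimator is any measurable function of these observations and $t$. It may be biased and nonlinear.

Let $e_-$ be the left endpoint of the support of $P$. For $0<\alpha<2$ and $c>0$, let $\mathcal P(\alpha,c)$ be the set of laws with

$$P([e_-,e_-+u])\ge cu^\alpha,\qquad 0<u\le1.\tag{4}$$

By convention, $\mathcal P(2,c)$ is the set of all laws on $[-\lambda/2,\lambda/2]$. These sets increase with $\alpha$. A sharp right endpoint is treated by reversing the order of the sections.

Our lower bound on rates applies to laws with a density $p$ such that

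$$\int\big(\sqrt{p(x+u)}-\sqrt{p(x)}\big)^2dx\le C|u|^\alpha,\qquad u\in\mathbb R.\tag{5}$$

**Example 1** (Beta errors)**.** *Let $p(x)$ be proportional to $(\lambda^2/4-x^2)^{\alpha-1}$ on $(-\lambda/2,\lambda/2)$, with $0<\alpha<2$. Then Eq. (4) holds for some $c>0$. Eq. (5) also holds: the points within $2|u|$ of an endpoint contribute $O(|u|^\alpha)$, and the others contribute $O(u^2\int_{|u|}^\infty x^{\alpha-3}dx)$. The uniform law has $\alpha=1$.*

The Fisher information $I(P)\in(0,\infty]$ of an arbitrary law is defined by

$$\frac1{I(P)}=\inf\Big\{\int\psi^2dP:\ \psi\in C^\infty(\mathbb R),\ \int\psi'dP=1\Big\}.\tag{6}$$

It is finite if and only if $P$ has an absolutely continuous density $p$ on $\mathbb R$ with $\int p'^2/p<\infty$, and it then equals this integral (Huber, 1964).

**Example 2** (Regular errors)**.** *If $I(P)<\infty$, then $\sqrt p$ has a square-integrable derivative, so Eq. (5) holds with $\alpha=2$.*

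Throughout, $t$ is sufficiently small and $\Lambda=\log(1/t)$. The letters $C$ and $c'$ denote positive constants independent of $t$.

## SMOOTHNESS ASSUMPTIONS AND LOWER BOUNDS

Fix $\beta>3/2$, $M>0$ and an integer $K\ge3$. Put

$$\nu=\lceil\beta\rceil-1,\qquad b=\min\{\beta-1,1\},$$

so that $2+2b=\min\{4,2\beta\}$.

Let $\mathcal F$ be the class of continuous functions on $\mathbb R$ that vanish outside $[0,1]$ and admit at most $K$ *breakpoints* with the following property. On each open interval of their complement, the functions $f,f',\dots,f^{(\nu)}$ are bounded by $M$, and

$$|f^{(\nu)}(x)-f^{(\nu)}(y)|\le M|x-y|^{\beta-\nu}.$$

Thus $f$ is $M$-Lipschitz, and $f'$ is $b$-Hölder with constant $M$ on each piece. The breakpoints are unknown. At a breakpoint, $f'$ means the right derivative. We write $\mathcal F'$ for the same class with $[0,1]$ replaced by $[-1,2]$.

**Example 3** (Area functions)**.** *After rescaling, and for suitable $M$, the area function of an ellipsoid lies in $\mathcal F$ for every $\beta$. A compactly supported function with Fourier decay $O(|\xi|^{-s})$, as in Soto (2025), does so for $\beta<s-1$.*

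For a set $\mathcal P$ of error laws, define the minimax risk

$$\mathcal R_t(\mathcal P)=\inf_{\hat V}\ \sup_{P\in\mathcal P,\ f\in\mathcal F}\mathbb E\big(\hat V-V(f)\big)^2 .$$

For a single law we write $\mathcal R_t(P)$. The estimator may then depend on $P$.

**Lemma 3.1.** *Let $f\in\mathcal F'$. The trapezoidal rule on any partition of $\mathbb R$ with gaps at most $2t$ has error at most $Ct^{1+b}$. In particular, this holds for equidistant Riemann sums with spacing $t$ or $2t$. Moreover, $|2t\sum_{k\text{ even}}f'(tk)|\le Ct^b$.*

*Proof.* On an interval of length $\ell\le2t$, the trapezoidal error is at most $M\ell^{2+b}$ if there is no breakpoint in its interior, and at most $M\ell^2$ otherwise. Summing gives the first claim. In the same two cases, $2tf'(x)$ differs from $f(x+2t)-f(x)$ by $O(t^{1+b})$ and $O(t)$, respectively. The increments of $f$ sum to zero, which gives the last claim. □

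We first record the benchmark for recorded positions.

**Proposition 3.2.** *If the positions $X_k$ are also observed, then for every $P$ the minimax risk over $\mathcal F$ lies between $c't^{2+2b}$ and $Ct^{2+2b}$.*

*Proof.* The upper bound is Lemma 3.1. For the lower bound, let $G=t(\mathbb Z+(0,(1-\lambda)/2))$. With probability at least $(1-\lambda)/2$, the value of $U$ forces every $X_k$ to miss $G$. On that event, a function vanishing outside $G$ gives the same data as the zero function. Hence one of these two functions has risk at least $(1-\lambda)V(f)^2/8$.

The class $\mathcal F$ contains a tent on one component of $G$, with integral of order $t^2$. It also contains a sum of smooth bumps of height $c't^\beta$, one on each component inside $[0,1]$, with integral of order $t^\beta$. These two choices prove the claim. □

**Proposition 3.3.** *If $P$ satisfies Eq. (5) with $0<\alpha\le2$, then $\mathcal R_t(P)\ge c't^{\gamma(\alpha)}$.*

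*Proof.* Choose a nonnegative $f_0\in C_c^\infty(0,1)$ that is affine with positive slope on $[1/3,2/3]$ and satisfies the bounds defining $\mathcal F$ with $M/2$ in place of $M$. Choose a nonzero, nonnegative $\varphi\in C_c^\infty(1/4,3/4)$. Put $h=t^{(1+\alpha)/(1+\alpha\beta)}$, so that $t/h\to0$ and $h^\beta/t=(t/h)^{1/\alpha}$. Let

$$f_\xi(x)=f_0(x)+\varepsilon h^\beta\sum_j\xi_j\varphi(x/h-j),\qquad \xi_j\in\{0,1\},$$

where the sum runs over those $j$ with $[jh,(j+1)h]\subset[0.4,0.6]$. For small fixed $\varepsilon>0$, all these functions lie in $\mathcal F$. Let the $\xi_j$ be independent fair bits, and reveal $U$ to the estimator.

Given $U$, each $Y_k$ depends on at most one bit, and each bit affects at most $Ch/t$ observations. After a known affine transformation, such an observation equals $E_k$ if the bit is zero and $T(E_k)$ if it is one. Here $T$ is a smooth map of $\mathbb R$ with

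$$\|T-\mathrm{id}\|_\infty+\|T'-1\|_\infty\le\delta:=C(t/h)^{1/\alpha}.$$

Let $r=\sqrt p$ and $r_\delta=\delta^{-1}\int_0^\delta r(\cdot+u)\,du$. Eq. (5) gives

$$\|r-r_\delta\|_2+\delta\|r_\delta'\|_2\le C\delta^{\alpha/2}.$$

The map $r\mapsto\sqrt{T'}\,r\circ T$ is an isometry of $L^2$. The Hellinger distance between the laws of $E_k$ and $T(E_k)$ is therefore

$$\|r-\sqrt{T'}\,r\circ T\|_2\le2\|r-r_\delta\|_2+C\delta\|r_\delta'\|_2+C\delta\le C\delta^{\alpha/2}.$$

Let $p_0$ and $p_1$ be the two joint densities of the observations affected by $\xi_j$. Then

$$\int\sqrt{p_0p_1}\ge(1-Ct/h)^{Ch/t}\ge c'.$$

By the Cauchy–Schwarz inequality, the expected posterior variance of $\xi_j$ satisfies

$$\int\frac{p_0p_1}{2(p_0+p_1)}\ge\frac14\Big(\int\sqrt{p_0p_1}\Big)^2\ge c'.$$

The bits remain independent under the posterior. There are at least $c'/h$ of them, and each changes the volume by $\varepsilon h^{\beta+1}\int\varphi$. The Bayes risk is thus at least $c'h^{2\beta+1}=c't^{\gamma(\alpha)}$. □

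## POSITION-FREE ESTIMATORS AND MEAN SQUARED ERROR

The function $\gamma$ decreases from $2\beta+1$ to $3$ on $[0,2]$. It equals $2+2b$ at

$$\alpha_0=\begin{cases}1/(2\beta^2-2\beta-1),&3/2<\beta\le2,\\[2pt] (2\beta-3)/(2\beta-1),&\beta\ge2.\end{cases}\tag{7}$$

We first construct an estimator for a given $\alpha\in[\alpha_0,2)$, assuming $P\in\mathcal P(\alpha,c)$.

In this section, constants depend only on $\beta,M,K,c$. In particular, they are uniform in $\alpha$, $f$ and $P$. The notation $x\lesssim y$ means $x\le C\Lambda^Ay$, with $A$ depending only on $\beta$. An event has *overwhelming probability* if it fails with probability at most $Ce^{-c'\Lambda^2}$. This property is preserved under intersections of polynomially many events in $1/t$.

Condition on $U$. Replace $f$ by $f(\cdot+t(U+e_-))$ and $E_k$ by $E_k-e_-$. This changes neither the data nor the volume. We may therefore assume that

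$$f\in\mathcal F',\qquad X_k=t(k+E_k),\qquad 0\le E_k\le1,\qquad \mathbb P(E_k\le u)\ge cu^\alpha\quad(0<u\le1).$$

We use only indices in $Z_t=\{k:tk\in[-2,4]\}$. The odd indices give a preliminary fit, and the even indices give its correction.

Call a sequence $(e_k)$ in $[0,1]$, indexed by the odd $k\in Z_t$, *admissible* if it has the following property: for every integer $m\ge\Lambda^2$, any $m$ consecutive odd indices include one with

$$e_k\le(\Lambda^2/m)^{1/\alpha}.$$

For the true errors, each such requirement fails with probability at most $e^{-c\Lambda^2}$. They are therefore admissible with overwhelming probability.

Choose $g\in\mathcal F'$ and an admissible sequence $(e_k)$ such that

$$g(t(k+e_k))=Y_k\quad\text{for all odd }k\in Z_t.\tag{8}$$

If there is no solution, put $g=0$. The class $\mathcal F'$ is compact in the uniform norm, as one sees by extracting convergent breakpoints and applying the Arzelà–Ascoli theorem. The constraints are closed, so the choice can be made measurably. If the true errors are admissible, a solution exists.

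**Lemma 4.1.** *Suppose that the true errors are admissible.*

*(i) For even $k$, we have $|(f-g)(tk)|\le2Mt$. If neither function has a breakpoint within $2t$ of $tk$, then $|(f-g)(tk)|\le Ct(|g'(tk)|+t^b)$.*

*(ii) Let $J\subset[-1,3]$ be an open interval of length $\ell\in[\Lambda^3t,1]$ containing no breakpoint of $f$ or $g$. If $g$ is monotone on $J$ and $|g'|\le u$ there, then*

$$\sup_J|f-g|+\ell\sup_J|f'-g'|\le C\big\{ut(\Lambda^2t/\ell)^{1/\alpha}+\ell^\beta\big\}.$$

*Proof.* For (i), we may assume $tk\in[-1,2]$. Both $f(tk)$ and $g(tk)$ are within $Mt$ of $Y_{k-1}$. In the absence of breakpoints, linear interpolation puts $f(tk)$ within $Ct^{1+b}$ of a convex combination of $Y_{k-1}$ and $Y_{k+1}$. By Eq. (8), these two values are within $Ct(|g'(tk)|+t^b)$ of $g(tk)$.

For (ii), assume that $g$ increases; the other case follows by changing signs. Divide $J$ into $2\nu+1$ equal intervals. Each contains the cells $[tk,t(k+1)]$ of at least $c'\ell/t\ge\Lambda^2$ consecutive odd indices. Among these there are indices $k$ and $l$ with $E_k\le\delta$ and $e_l\le\delta$, where $\delta=C(\Lambda^2t/\ell)^{1/\alpha}$. By Eq. (8),

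$$f(X_k)\ge g(tk)\ge g(X_k)-ut\delta,\qquad f(X_l)\le g(tl)+ut\delta\le g(X_l)+ut\delta.$$

By continuity, each interval contains a point at which $|f-g|\le ut\delta$. Taking alternate intervals gives $\nu+1$ such points, separated by at least $\ell/(2\nu+1)$.

On $J$, the function $f-g$ differs from a Taylor polynomial of degree $\nu$ by $O(\ell^\beta)$, and their derivatives differ by $O(\ell^{\beta-1})$. Lagrange interpolation at the $\nu+1$ points bounds this polynomial, and $\ell$ times its derivative, by $C(ut\delta+\ell^\beta)$. □

The correction will compare the mean horizontal displacement between $f$ and $g$ on two sets of indices. We state this comparison separately.

Fix $\rho$ with $t/M\le\rho^\alpha\le1$, and fix $\eta\ge0$. A *sample* consists of the following:

- a set $S$ of $N_S\le C/t$ indices, partitioned into blocks of at most $\Lambda^3\rho^{-\alpha}$ indices;
- weights $w_k\in[0,2/N_S]$ with sum one;
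- unknown numbers $\vartheta_k\in[-\rho,\rho]$;
- observations $R_k$, each a function of $E_k$.

An index is *good* if $|R_k-\vartheta_k-E_k|\le\eta E_k$ almost surely. We require that all other indices lie in at most $6K$ blocks. It need not be known which indices are good.

For two samples $S$ and $S'$, we wish to estimate

$$D=\sum_{k\in S}w_k\vartheta_k-\sum_{k\in S'}w_k\vartheta_k.$$

For $z>0$, sum $w_ke^{-zR_k}$ within each block of $S$. Discard the $6K$ largest block sums, and let $T_S(z)$ be the total of the remaining ones.

Put $n=\lceil\Lambda\rceil$ and $x_j=\sin^2(j\pi/(2n))$ for $0\le j\le n$. Let $\kappa_j$ be the derivative at zero of the $j$-th Lagrange polynomial for these nodes. The $\kappa_j$ alternate in sign. Applying the differentiation formula to the Chebyshev polynomial of degree $n$ in $1-2x$, whose value at $x_j$ is $(-1)^j$, gives

$$\sum_{j=0}^n|\kappa_j|=2n^2.\tag{9}$$

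Define $\hat D$ as the projection onto $[-2\rho,2\rho]$ of

$$-4\rho\sum_{j=1}^n\kappa_j\log\frac{T_S(x_j/(4\rho))}{T_{S'}(x_j/(4\rho))}.\tag{10}$$

If one of these totals is zero, put $\hat D=0$.

**Lemma 4.2.** *Let $N=\min\{N_S,N_{S'}\}$. With overwhelming probability,*

$$|\hat D-D|\lesssim\rho\eta+\big(\rho^{2-\alpha}/N\big)^{1/2}.$$

*Proof.* Put $\Delta=\Lambda\eta+\Lambda^3(N\rho^\alpha)^{-1/2}$. Since $|\hat D-D|\le4\rho$, we may assume that $\Delta$ is less than a small constant. In particular, $\eta\le1$ and $N\rho^\alpha\ge1$. Define

$$L(z)=\mathbb Ee^{-zE_0},\qquad B_S(z)=\sum_{k\in S}w_ke^{-z\vartheta_k}.$$

Fix $0<z\le1/\rho$. Then $L(z)\ge c\rho^\alpha/e\ge c't$ and $1/e\le B_S(z)\le e$.

Convexity of $\log L$, together with $L(0)=1$, gives

$$L((1+\eta)z)\ge L(z)^{1+\eta},\qquad L((1-\eta)z)\le L(z)^{1-\eta}.$$

Since $|\log L(z)|\le C\Lambda$, every good index satisfies

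$$\mathbb Ee^{-zR_k}=L(z)e^{-z\vartheta_k}(1+O(\Delta)).$$

The other indices have total weight at most $C\Lambda^3/(N\rho^\alpha)\le C\Delta$. The sum of $w_ke^{-zR_k}$ over the good indices thus has mean $L(z)B_S(z)(1+O(\Delta))$.

Its terms are independent and lie in $[0,2e/N]$. By Bernstein's inequality, with overwhelming probability it differs from its mean by at most

$$C\big\{\Lambda(L(z)/N)^{1/2}+\Lambda^2/N\big\}\le CL(z)\Delta.$$

Let $W$ be the largest sum over the good indices of a single block. The same inequality gives, with overwhelming probability,

$$W\le C\{L(z)\Lambda^3\rho^{-\alpha}+\Lambda^2\}/N\le CL(z)\Delta.$$

A block whose full sum exceeds $W$ contains an index that is not good. There are at most $6K$ such blocks, so all of them are discarded. The discarded good terms total at most $6KW$, and so do the retained terms that are not good. Hence

$$T_S(z)=L(z)B_S(z)(1+O(\Delta)).\tag{11}$$

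This holds simultaneously for both samples and all the arguments in Eq. (10). The factor $L$ cancels in the ratio.

Now let

$$H(x)=\log B_S(x/(4\rho))-\log B_{S'}(x/(4\rho)).$$

For complex $|x|\le2$, both arguments of the logarithms are within $e^{1/2}-1<2/3$ of one. So $H$ is analytic and bounded by $3$ on this disc. Moreover, $H(0)=0$ and $H'(0)=-D/(4\rho)$.

By Cauchy's estimates, the Taylor polynomial of $H$ of degree $n$ has error at most $3\cdot2^{-n}$ on $[0,1]$. The differentiation formula is exact for that polynomial. Eqs. (9) and (11) now show that the expression in Eq. (10) differs from $D$ by at most $C\rho n^2(\Delta+2^{-n})$.

Finally, $2^{-n}\le t^{1/2}\le C\Delta$, and the projection does not increase the error. □

We now assemble the estimator. Put

$$a_*=\Lambda^{4(\beta+1/\alpha)}t^b,$$

and call an even index *steep* if $|g'(tk)|\ge a_*$. Divide the steep indices into classes $S$ according to the sign of $g'(tk)$ and the dyadic level $a_S=2^ja_*$ for which $a_S\le|g'(tk)|<2a_S$. There are $O(\Lambda)$ nonempty classes, each either rising or falling. For a class $S$ and $k\in S$, put

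$$q_S=2t\sum_{k\in S}|g'(tk)|,\qquad w_k=\frac{2t|g'(tk)|}{q_S},\qquad R_k=\frac{Y_k-g(tk)}{tg'(tk)}.$$

Let $Q_+$ and $Q_-$ be the totals of $q_S$ over the rising and falling classes, and let $Q=\max\{Q_+,Q_-\}$.

For a rising class $S$ and a falling class $S'$, let $a=\min\{a_S,a_{S'}\}$ and set

$$\delta_a=\max\Big\{\Big(\frac{t^{\beta-1}}a\Big)^{1/(1+\alpha\beta)},\Big(\frac ta\Big)^{1/\alpha}\Big\},\qquad
\rho=\Lambda^{4/\alpha}\delta_a,\qquad h=\Lambda^3t\rho^{-\alpha}.\tag{12}$$

Since $a_*\le a\le M$, we have $t/M\le\rho^\alpha\le1$. Partition both classes into blocks according to $\lfloor tk/h\rfloor$, and compute $\hat D_{S,S'}$ by Eq. (10). Our estimator is

$$\hat V_\alpha=2t\sum_{k\text{ even}}g(tk)+t\sum_{S\text{ rising}}\ \sum_{S'\text{ falling}}\frac{q_Sq_{S'}}Q\,\hat D_{S,S'},\tag{13}$$

where an empty double sum is zero. It does not depend on $P$ or $c$.

**Proposition 4.3.** *Let $\alpha_0\le\alpha<2$, $P\in\mathcal P(\alpha,c)$ and $f\in\mathcal F$. With overwhelming probability, $|\hat V_\alpha-V(f)|\lesssim t^{\gamma(\alpha)/2}$.*

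*Proof.* Write $\tau=t^{\gamma(\alpha)/2}$. Since $\gamma(\alpha)\le2+2b\le3+b$ and $\gamma(\alpha)\le2+2/\alpha$, we have

$$t^2,\quad t^{1+b},\quad t^{(3+b)/2},\quad t^{1+1/\alpha}\ \le\ \tau.\tag{14}$$

Condition also on the odd errors, and assume that they are admissible. Then $g$ and the classes are fixed, and the even errors are still independent.

*Step 1: reduction to differences.* For steep $k$, put

$$\theta_k=\frac{(f-g)(tk)}{tg'(tk)},\qquad\bar\theta_S=\sum_{k\in S}w_k\theta_k.$$

Then $2t\sum_{k\in S}(f-g)(tk)=\pm tq_S\bar\theta_S$, with the plus sign for rising classes. By Lemma 4.1(i),

$$2t\sum_{\substack{k\text{ even}\\ \text{not steep}}}|(f-g)(tk)|\le C(ta_*+t^2),\qquad 
2t\sum_{k\text{ steep}}|(f-g)(tk)|\le C(tQ+t^2).$$

Lemma 3.1, applied to $g$, gives $|Q_+-Q_-|\le Ca_*$. If $Q>0$, the two ratios $Q_\pm/Q$ are therefore within $\min\{1,Ca_*/Q\}$ of one. Applying Lemma 3.1 to $f$ as well, we obtain

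$$V(f)=2t\sum_{k\text{ even}}g(tk)+t\sum_{S,S'}\frac{q_Sq_{S'}}Q(\bar\theta_S-\bar\theta_{S'})+O(ta_*).\tag{15}$$

Here $ta_*\lesssim\tau$. There are $O(\Lambda^2)$ pairs, so it suffices to compare one term of Eq. (15) with the corresponding term of Eq. (13).

Fix a pair. Put $q=q_Sq_{S'}/Q$ and $N=\min\{N_S,N_{S'}\}$. We have $q\le\min\{q_S,q_{S'}\}$, and each class satisfies $q_S\le4ta_SN_S$ and $N_S\le C/t$. It follows that

$$q\le Ca,\qquad q^2\le q_Sq_{S'}\le CtaN.\tag{16}$$

*Step 2: accuracy of the preliminary fit.* Put $h_0=\Lambda h=t\delta_a^{-\alpha}$. Eq. (12) gives $t\le h_0\le a$ and

$$\ell^\beta\le at(t/\ell)^{1/\alpha}\qquad(0<\ell\le h_0).$$

In particular $h_0^{\beta-1}\le a$, so $h_0^b\le a$ for either value of $b$. Hence $Mh^b\le a/2$ and $h\le1$ for small $t$.

For $k\in S\cup S'$, let $d_k$ be the distance from $tk$ to the nearest breakpoint of $f$ or $g$, and put $\ell=\min\{d_k,h\}$. On $J=(tk,tk+\ell)$, the function $g$ is monotone and $|g'|\le2|g'(tk)|$. If $d_k\ge\Lambda^3t$, Lemma 4.1(ii) yields

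$$\sup_J|f-g|+\ell\sup_J|f'-g'|\le C|g'(tk)|\,t\,(\Lambda^2t/\ell)^{1/\alpha}.\tag{17}$$

Suppose that $d_k\ge h$. Then $|\theta_k|\le C\Lambda^{-1/\alpha}\rho\le\rho$. By the mean value theorem,

$$R_k=\theta_k+E_k\,\frac{f'(\xi)}{g'(tk)}\quad\text{for some }\xi\in[tk,t(k+1)].$$

Eq. (17) and the Hölder continuity of $g'$ therefore give $|R_k-\theta_k-E_k|\le\eta E_k$, where

$$\eta=C(\rho^{1+\alpha}+t^b/a).$$

Define $\vartheta_k=\theta_k$ if $d_k\ge h$, and $\vartheta_k=0$ otherwise. There are at most $2K$ breakpoints, so the indices with $d_k<h$ lie in at most $6K$ blocks of each class. Thus $S$ and $S'$ are samples in the sense of Lemma 4.2.

*Step 3: indices near breakpoints.* Replacing $\theta_k$ by zero changes the term in Eq. (15) by at most

$$tqw_k|\theta_k|\le2t|(f-g)(tk)|.$$

Use Lemma 4.1(i) for the $O(\Lambda^3)$ indices with $d_k<\Lambda^3t$, and Eq. (17) for the remaining indices with $d_k<h$. By Eq. (14), the total change is

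$$\lesssim t^2\sum_{1\le j\le1/t}j^{-1/\alpha}\lesssim t^2+t^{1+1/\alpha}\lesssim\tau.$$

*Step 4: the estimation error.* By Lemma 4.2 and Eq. (16), with overwhelming probability,

$$tq|\hat D_{S,S'}-D|\lesssim t^{1+b}+ta\delta_a^{2+\alpha}+t^{3/2}\big(a\delta_a^{2-\alpha}\big)^{1/2}.\tag{18}$$

Each of the last two terms is a maximum of two power functions of $a$. Its maximum over $[t^b,M]$ is therefore attained at an endpoint. Up to constants, it suffices to check $a=t^b$ and $a=1$.

At $a=t^b$ we have $\delta_a=1$. The two terms are $t^{1+b}$ and $t^{(3+b)/2}$, and Eq. (14) applies.

At $a=1$ we have $\delta_1=t^{(\beta-1)/(1+\alpha\beta)}$. The last term then equals $\tau$, by Eq. (3). The middle term is at most the last one if $\delta_1^{2+3\alpha}\le t$. This condition reads $(\beta-1)(2+3\alpha)\ge1+\alpha\beta$, which is equivalent to $\beta\ge3/2$.

The right side of Eq. (18) is thus at most $C\tau$, as required. □

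It remains to remove the dependence on $\alpha$. We use the method of Lepskii (1991).

**Theorem 4.4.** *Let $\beta>3/2$, and put $\gamma_*(\alpha)=\min\{4,2\beta,\gamma(\alpha)\}$. There are a constant $A=A(\beta)$ and an estimator $\hat V$, depending only on $t,\beta,M,K$, with the following property. For every $\alpha\in(0,2]$, every $c>0$ and all sufficiently small $t$,*

$$\sup_{P\in\mathcal P(\alpha,c)}\ \sup_{f\in\mathcal F}\ \mathbb E\big(\hat V-V(f)\big)^2\le t^{\gamma_*(\alpha)}\log^A(1/t).$$

*Conversely, $\mathcal R_t(P)\ge c't^{\gamma_*(\alpha)}$ for every law $P$ satisfying Eq. (5).*

*Proof.* The lower bound combines Propositions 3.2 and 3.3.

For the upper bound, take the grid consisting of the numbers $\alpha_j=\alpha_0+j/\Lambda<2$, $j\ge0$, followed by the number $2$. Put $\hat V_2=\hat V_C$. For every $P$, Lemma 3.1 puts the conditional mean of $\hat V_C$ given $U$ within $Ct^{1+b}$ of $V(f)$. Its $O(1/t)$ random terms are conditionally independent, and each has range at most $Mt^2$. Hoeffding's inequality gives $|\hat V_2-V(f)|\lesssim t^{3/2}$ with overwhelming probability.

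Let $J_j$ be the closed interval with centre $\hat V_{\alpha_j}$ and radius $\Lambda^{A'}t^{\gamma(\alpha_j)/2}$. Here $A'=A'(\beta)$ exceeds the logarithmic exponents in the preceding bound and in Proposition 4.3. Take the smallest $j$ for which $\bigcap_{i\ge j}J_i$ is nonempty. Let $\hat V$ be the midpoint of that intersection, projected onto $[-M,M]$.

Suppose that $P\in\mathcal P(\alpha,c)$, and let $j_*$ be the first index with $\alpha_{j_*}\ge\alpha$. The classes of laws are nested. For small $t$, all intervals $J_i$ with $i\ge j_*$ therefore contain $V(f)$ with overwhelming probability. On that event, the chosen midpoint lies in $J_{j_*}$, so

$$|\hat V-V(f)|\le2\Lambda^{A'}t^{\gamma(\alpha_{j_*})/2}\le C\Lambda^{A'}t^{\gamma_*(\alpha)/2}.$$

The last step uses the Lipschitz continuity of $\gamma$ and the grid spacing $1/\Lambda$. On the complementary event the error is at most $2M$. Taking $A=2A'+1$ finishes the proof. □

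**Corollary 4.5.** *Let $\beta>3/2$, let $P$ be the beta law of Example 1, and choose $c$ so that $P\in\mathcal P(\alpha,c)$. Then both $\mathcal R_t(P)$ and $\mathcal R_t(\mathcal P(\alpha,c))$ equal $t^{\gamma_*(\alpha)}$ up to logarithmic factors. Recording the positions improves the minimax exponent if and only if $\alpha>\alpha_0$.*

*Proof.* Apply Theorem 4.4, and compare with Proposition 3.2 using Eq. (7). □

The table lists some of the resulting exponents. For uniform errors, recording the positions improves the exponent exactly when $\beta>(1+\sqrt5)/2$.

| Error law | $\beta=2$ | $\beta=4$ | $\beta\to\infty$ |
|---|---|---|---|
| Finite Fisher information | $3$ | $3$ | $3$ |
| Semicircle ($\alpha=3/2$) | $25/8$ | $45/14$ | $10/3$ |
| Uniform ($\alpha=1$) | $10/3$ | $18/5$ | $4$ |
| Arcsine ($\alpha=1/2$) | $15/4$ | $4$ | $4$ |
| Any law, positions recorded | $4$ | $4$ | $4$ |

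## EFFICIENCY FOR ARBITRARY ERROR LAWS

We now drop the endpoint condition and determine the constant at order $t^3$. The upper bound uses a one-step correction with sample splitting, in the manner of Schick (1986).

The lower bound uses the van Trees inequality (Gill and Levit, 1995). Consider densities that are absolutely continuous in a real parameter $s$, with centred score and Fisher information $\mathcal I(s)$. Let $\pi$ be a compactly supported $C^1$ prior density. For a $C^1$ target $F(s)$, every estimator has Bayes mean squared error at least

$$\frac{(\int F'\pi)^2}{\int\mathcal I\pi+\int\pi'^2/\pi}.\tag{19}$$

**Theorem 5.1.** *Let $\beta>5/2$ and $\Gamma=\sup_{f\in\mathcal F}\int f'^2$. For every known law $P$ on $[-\lambda/2,\lambda/2]$,*

$$\lim_{t\to0}t^{-3}\mathcal R_t(P)=\frac{\Gamma}{I(P)}.$$

*In particular, $\mathcal R_t(P)=o(t^3)$ if and only if $I(P)=\infty$.*

*Proof.* *Lower bound.* We may assume $I=I(P)<\infty$. Fix $f\in(1-\varepsilon)\mathcal F$ and a nonzero $v\in C_c^\infty(0,1)$. Let $\phi_s$ be the flow of the vector field $v$. By the chain rule, $f\circ\phi_s\in\mathcal F$ for small $|s|$. The function

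$$F(s)=V(f\circ\phi_s)=\int f\,\phi_{-s}'$$

is smooth, and $F'(0)=\int f'v$.

Reveal $U$ and all the points $\phi_s(X_k)$. These determine the observations. Given $U$, the points are independent, and only $O(1/t)$ of them depend on $s$. The score of the $k$-th point is

$$-t^{-1}v(X_k)\frac{p'}p(E_k)-v'(X_k).$$

It is centred, and its law does not depend on $s$. Summing the variances gives

$$\mathcal I(s)=t^{-3}\Big(I\int v^2+o(1)\Big),$$

uniformly in $U$. Apply Eq. (19) with a prior on $[-t,t]$ for which $\int\pi'^2/\pi=O(t^{-2})$. This yields

$$\liminf_{t\to0}t^{-3}\mathcal R_t(P)\ge\frac{(\int f'v)^2}{I\int v^2}.$$

Now let $v\to f'$ in $L^2$, take the supremum over $f$, and let $\varepsilon\to0$.

*Upper bound.* Condition on $U$ and translate, so that $f\in\mathcal F'$ and $X_k=t(k+E_k)$ with $\mathbb EE_k=0$ and $|E_k|\le1$. All the following estimates are uniform in $f$.

Take a smooth $\psi$ with $\mathbb E\psi(E_0)=0$ and $\mathbb E\psi'(E_0)=1$. Choose $\chi\in C_c^\infty(\mathbb R)$ equal to $\psi-\mathrm{id}$ on $[-1,1]$. Then $\mathbb E\chi(E_0)=\mathbb E\chi'(E_0)=0$. Choose also $\omega\in C_c^\infty(\mathbb R\setminus\{0\})$ with $0\le\omega\le1$ and $\omega(G)=1$ for $\varepsilon\le|G|\le M$. The function

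$$\Phi(y,G)=\omega(G)\,G\,\chi(y/G)$$

is smooth and compactly supported in $\mathbb R^2$.

Put $\bar\beta=\min\{\beta,3\}$, and choose $\zeta\in(0,1/3)$ with $\bar\beta(1/2-\zeta)>5/4$. Let $m_1=t^{-1/2-\zeta}$ and $m_2=t^{-2/5}$.

For each $k\in Z_t$, fit a quadratic by least squares to the points $(tj,Y_j)$ with $j-k$ odd and $|j-k|\le m$. Let $F_k$ be its value at $tk$ when $m=m_1$. Let $\tilde F_k$ and $G_k$ be its value and slope at $tk$ when $m=m_2$. Define

$$\hat V=\hat V_C+t^2\sum_{k\in Z_t}1_{A_k}\Phi\Big(\frac{Y_k-F_k}t,G_k\Big),\qquad A_k=\{|F_k-\tilde F_k|\le t^{7/6}\}.$$

The fits reproduce quadratics. Their weights are $O(1/m)$ for the value and $O(1/(tm^2))$ for the slope. Away from breakpoints we have $\mathbb EY_j=f(tj)+O(t^2)$, and we always have $|Y_j-\mathbb EY_j|\le2Mt$.

Let $d_k$ be the distance from $tk$ to the nearest breakpoint of $f$. By Taylor's formula and Hoeffding's inequality, the following holds with overwhelming probability. Whenever $d_k>2tm$, the fitted value has error at most

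$$C\big(\Lambda tm^{-1/2}+(tm)^{\bar\beta}+t^2\big),$$

and the fitted slope has error at most this quantity divided by $tm$. With $\theta_k=(f(tk)-F_k)/t$, this gives

$$\begin{aligned}
&\theta_k=o(t^{1/4})&&\text{if }d_k>2tm_1,\\
&\tilde F_k-f(tk)=o(t^{7/6}),\quad G_k-f'(tk)=o(t^{1/2})&&\text{if }d_k>2tm_2.
\end{aligned}\tag{20}$$

Write $f_k'=f'(tk)$ and

$$D_k=1_{A_k}\Phi\Big(\frac{Y_k-F_k}t,G_k\Big)-\omega(f_k')f_k'\chi(E_k).$$

These variables are uniformly bounded. For $k$ of one parity, they are independent conditionally on the errors of the other parity, which determine the fits and the events $A_k$. If $d_k>2t$ and $A_k$ holds, Taylor's formula gives

$$D_k=\theta_k\,\omega(f_k')\chi'(E_k)+O\big(\theta_k^2+|G_k-f_k'|+t\big),$$

where the first term has conditional mean zero. If $A_k$ fails, $D_k$ itself has conditional mean zero.

Suppose that Eq. (20) holds for the parity under consideration. There are three cases.

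- If $d_k>2tm_1$, then $A_k$ holds, $D_k=o(1)$, and its conditional mean is $o(t^{1/2})$.
- There are $O(m_1)$ indices with $2tm_2<d_k\le2tm_1$. For these, $A_k$ implies $\theta_k=O(t^{1/6})$, so the conditional mean is $O(t^{1/3})$.
- There are only $O(m_2)$ remaining indices.

The conditional means thus sum to $o(t^{-1/2})$, and the conditional variances sum to $o(t^{-1})$. The failure of Eq. (20) contributes a negligible amount because the $D_k$ are bounded. Adding the two parities, we obtain $\mathbb E(t^2\sum_kD_k)^2=o(t^3)$.

By Lemma 3.1 and Taylor's formula, $\hat V_C=V(f)+t^2\sum_kf_k'E_k+O(t^2)$. Up to a remainder of mean square $o(t^3)$, the error $\hat V-V(f)$ therefore equals

$$t^2\sum_kf_k'\big\{E_k+\omega(f_k')\chi(E_k)\big\}.$$

These terms are independent and centred. The expression in braces equals $\psi(E_k)$ whenever $|f_k'|\ge\varepsilon$. Consequently,

$$\limsup_{t\to0}t^{-3}\mathcal R_t(P)\le\Gamma\,\mathbb E\psi(E_0)^2+C_\psi\varepsilon^2.$$

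Let $\varepsilon\to0$ and take the infimum over $\psi$. Centring $\psi$ does not increase the integral in Eq. (6), so this infimum is $\Gamma/I(P)$. □

Taking $\chi=0$ shows that the corresponding constant for $\hat V_C$ is $\Gamma\operatorname{var}(E_0)$. A nondegenerate law has $\operatorname{var}(E_0)=1/I(P)$ only if it is Gaussian, by the equality case of the Cramér–Rao inequality. Under the assumptions of Theorem 5.1, the generalized Cavalieri estimator is therefore not asymptotically minimax for any nondegenerate error law.

## CONCLUSIONS

For independent bounded cutting errors, the value of recording the section positions depends on the regularity of the error law. When its Fisher information is finite, no estimator based on the areas alone improves on the order $t^3$ uniformly over $\mathcal F$. The position measurements used by Newton–Cotes and kernel estimators are then necessary. When the law has a sharp endpoint, the areas contain enough information to reduce the order of the error. If $\alpha\le\alpha_0$, they give the rate for recorded positions up to logarithms, without knowledge of the law.

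The results have several limits. They concern parallel sections along one axis and do not cover cumulative errors or lost sections. We have not determined whether the logarithms in Theorem 4.4 are needed, or the exact exponent on Fourier-decay classes. Theorem 5.1 assumes a known law and $\beta>5/2$. Finally, the estimators need not be unbiased, and the preliminary fit in Eq. (8) is defined by a feasibility problem for which we give no efficient algorithm. Their performance with the small numbers of sections common in practice remains to be studied.
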